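# Consecutive Samples Minimize Pooled Testing Costs for Moderate Pool Sizes or Monotone Hazard Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Yu, Liu, Chang and Chen modelled the line at a testing site as a sequence of arriving groups with independent sizes and risks. They proved that Dorfman's method costs no more with consecutive samples than with randomly chosen ones. We compare consecutive pooling with *every* way of choosing pools from positions in the line, assuming error-free tests and a line in steady state. For an arbitrary distribution of group sizes and prevalence rate $r_1$, consecutive samples form a cheapest pool of size $M$ whenever $r_1(M-1)(M+3)\le4$. This range contains Dorfman's classical pool size, and it is sharp up to a constant factor. If the group size has a monotone hazard rate, the conclusion holds for all $M$ and $r_1$. We also show that the cost of consecutive pooling decreases as the groups grow in the hazard rate order.

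**Keywords:** group testing, regenerative processes, hazard rates, rearrangement inequalities.

## I. Introduction

Dorfman's two-stage method [1] mixes $M$ samples into a pool, tests the pool, and retests its members one by one if the result is positive. Its *expected relative cost* is the expected number of tests per sample. For independent samples with prevalence rate $r_1=1-r_0$, this cost is
$$\frac{M+1}{M}-r_0^M. \tag{1}$$

Infections are correlated, and this can be exploited. Lendle *et al.* [2] studied exchangeable samples within a pool. Lin *et al.* [3] studied people who arrive in groups and wait in a line. Their Theorem 1 says that pooling $M$ consecutive samples costs at most (1), and they noted that this bound extends to associated random variables [4]. Later studies treat dilution [5], block models [6] and contact graphs [7], again with random pooling as the main benchmark. Optimal Dorfman partitions have been studied for independent samples with known risks [8], for exchangeable samples [9], and in a robust formulation with known clusters [10].

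These results do not say whether consecutive pooling is the *best* choice in a line whose group boundaries are hidden. We address this question under the assumptions of [3].

- **(A1)** The line consists of successive groups. Their sizes are independent copies of a positive integer random variable $T$ with mean $\mu<\infty$.
- **(A2)** Each group has type $k\in\{1,\dots,K\}$ with probability $\pi_k$, independently of the sizes and of the other types.
- **(A3)** Given the groups and types, the samples are independent. A sample from a group of type $k$ is negative with probability $r_{0,k}$.

Thus $r_0=\sum_k\pi_kr_{0,k}$. We assume $0<r_1<1$ and error-free tests. Unless stated otherwise, the line is in *steady state*: the group boundaries form a stationary renewal process on $\mathbb Z$. For a finite set $A$ of positions, let $q(A)$ be the probability that all its samples are negative. Pooling $A$ has expected relative cost
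$$C(A)=1+\frac1{|A|}-q(A).$$
Write $I_M=\{1,\dots,M\}$. The first main result places no further condition on the sizes or the types.

**Theorem 1.** *Assume (A1)–(A3) in steady state, and let $M\ge2$ satisfy*
$$r_1(M-1)(M+3)\le4. \tag{2}$$
*Then $C(I_M)\le C(A)$ for every set $A$ of $M$ positions.*

Condition (2) allows $M$ up to about $2/\sqrt{r_1}$. Whenever (1) can beat individual testing, its minimizer satisfies (2), as we check in Section IV.

The second main result removes (2). Let $\bar F(j)=\mathsf P(T\ge j)$, and let $h(j)=\mathsf P(T=j)/\bar F(j)$ be the *hazard rate*, with $h(j)=1$ if $\bar F(j)=0$.

**Theorem 2.** *Assume (A1)–(A3) in steady state, and suppose that $h$ is nondecreasing or nonincreasing. Then $C(I_M)\le C(A)$ for every $M\ge2$ and every set $A$ of $M$ positions.*

This covers constant group sizes, shifted Poisson, binomial and negative binomial sizes, and mixtures of geometric sizes with finite mean. The third result compares two arrival processes.

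**Theorem 3.** *Consider two lines satisfying (A1)–(A3) in steady state, with the same $\pi_k$ and $r_{0,k}$. If their hazard rates satisfy $h(j)\le\tilde h(j)$ for all $j$, then their costs satisfy $C(I_M)\le\tilde C(I_M)$ for all $M\ge2$.*

Neither hazard rate needs to be monotone here. The case $\tilde h\equiv1$ is Theorem 1 of [3] in steady state. The case of two constant hazard rates is the monotonicity for geometric sizes in Theorem 2 of [3].

One might expect consecutive pooling to be optimal without any condition. Our last theorem shows that it is not.

**Theorem 4.** *The following occur under (A1)–(A3) in steady state, with two types.*

*(i) For every $r_1\in(0,1)$ and every $M\ge\max\{33/\sqrt{r_1},\,330\}$, there are a line with prevalence rate $r_1$ and a set $A$ of $M$ positions such that $C(A)<C(I_M)$.*

*(ii) For every $r_1\in(0,1/4]$, there are a line with prevalence rate $r_1$ and a finite set $A$ such that $C(A)<\min\{1,\inf_{M\ge2}C(I_M)\}$.*

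Hence the order $r_1^{-1/2}$ in Theorem 1 cannot be improved.

The comparison with random pooling in [3] holds at each position of a line that starts with a new group. Optimality cannot hold in that form: if $T\equiv3$ and the risks differ, then $\{1,3\}$ is cheaper than $\{3,4\}$. For such a line with aperiodic group sizes, we prove optimality of the long-run cost instead (Corollary 8).

For geometric sizes, the types form a reversible, stochastically monotone Markov chain. That special case of Theorem 2 also follows from known results on the decay of dependence with lag [11], [12], and our treatment of nonincreasing hazard rates is in their spirit. Theorem 1 and the nondecreasing case need other arguments, since the dependence between group boundaries may then oscillate with distance.

Section II proves the four theorems. Section III applies them to pooling strategies for the whole line. Section IV gives numerical values, and Section V concludes.

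## II. Mathematical Analyses and Proofs

Write $s\sim t$ if positions $s$ and $t$ lie in the same group. In steady state, the rank of a position within its group, its *age*, equals $a$ with probability $\bar F(a)/\mu$. Therefore
$$v(\ell):=\mathsf P(t\sim t+\ell)=\frac1\mu\sum_{a>\ell}\bar F(a),$$
which is nonincreasing in $\ell\ge0$. Given the endpoints of the group containing a fixed position, the sizes of the other groups are independent copies of $T$.

A *weight sequence* is a positive sequence $m_0=1,m_1,m_2,\dots$ whose ratios $s_j=m_j/m_{j-1}$ are nondecreasing. For such a sequence, put
$$W(A)=\prod_{\text{groups }G}m_{|G\cap A|}.$$
By the Cauchy–Schwarz inequality, $m_j=\sum_k\pi_kr_{0,k}^{\,j}$ is a weight sequence, with $r_0=s_1\le s_j\le1$. For this choice, (A2) and (A3) give $q(A)=\mathsf E\,W(A)$.

For $A=\{a_1<\dots<a_M\}$, define
$$N_j(A)=\sum_{i=1}^{M-j}\mathbf 1\{a_i\sim a_{i+j}\}=\sum_G(|G\cap A|-j)_+.$$
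With $\delta_j=\log(s_{j+1}/s_j)\ge0$, we then have
$$\log W(A)=M\log s_1+\sum_{j\ge1}\delta_jN_j(A). \tag{3}$$

### A. Stationary processes

We prove Theorem 1 by closing the gaps of a pool one at a time. The only property of the group boundaries that we use is stationarity.

**Proof (Theorem 1).** Replace $m_j$ by $m_j/r_0^j$. This multiplies $W(A)$ by the same constant for all sets of size $M$. Now $1=s_1\le s_j\le x$, where $x=1/r_0$.

Suppose that $A$ is not an interval, and let $i$ be the length of its first run of consecutive positions. After a translation,
$$A=(J-d)\cup B,\qquad J=\{1-i,\dots,0\},\quad d\ge1,\quad \min B=1.$$
Put $n=|B|=M-i$ and $A'=J\cup B$. Since $A'$ has one run fewer than $A$, it suffices to prove $\mathsf E\,W(A')\ge\mathsf E\,W(A)$.

Let $G_1$ be the group containing position 1. Set
$$b=|G_1\cap B|\ge1,\qquad \alpha_0=|G_1\cap(J-d)|,\qquad \alpha_1=|G_1\cap J|,$$
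so that $\alpha_0\le\alpha_1$. Define
$$R(\alpha)=s_{\alpha+1}\cdots s_{\alpha+b}\prod_{G\ne G_1}m_{|G\cap B|}.$$
This is nondecreasing in $\alpha$. It is a product of $n$ ratios, so $1\le R(\alpha)\le x^n$. With $W_0=W(J-d)$ and $W_1=W(J)$, we have $W(A)=W_0R(\alpha_0)$ and $W(A')=W_1R(\alpha_1)$. Stationarity gives $\mathsf E\,W_0=\mathsf E\,W_1$, and hence
$$\mathsf E[W(A')-W(A)]=\mathsf E\big[W_1(R(\alpha_1)-R(\alpha_0))\big]-\mathsf E\big[(W_0-W_1)(R(\alpha_0)-1)\big]. \tag{4}$$
We compare both terms with
$$\Delta=\sum_{j=1}^i\delta_j\big(v(j)-v(j+d)\big)\ge0.$$

Since $W_1\ge1$ and $R(\alpha_1)\ge R(\alpha_0)\ge1$,
$$W_1\big(R(\alpha_1)-R(\alpha_0)\big)\ge\log\frac{R(\alpha_1)}{R(\alpha_0)}\ge\log\frac{s_{\alpha_1+1}}{s_{\alpha_0+1}}=\sum_{j=1}^i\delta_j\mathbf 1\{\alpha_0<j\le\alpha_1\}.$$
For $1\le j\le i$ we have $\mathsf P(\alpha_1\ge j)=v(j)$ and $\mathsf P(\alpha_0\ge j)=v(j+d)$. So the first expectation on the right of (4) is at least $\Delta$.

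Next, $W_0\le x^{i-1}$, because it is a product of $i$ ratios and one of them is $s_1=1$. By (3),
$$(W_0-W_1)_+\le x^{i-1}\Big(\log\frac{W_0}{W_1}\Big)_+\le x^{i-1}\sum_{j=1}^{i-1}\delta_j\sum_{t=1-i}^{-j}\mathbf 1\{t-d\sim t-d+j,\ t\not\sim t+j\}.$$
Groups are intervals, so the last event implies $t-d\sim t-d+j$ and $t-d\not\sim t+j$. Its probability is therefore at most $v(j)-v(j+d)$. It follows that the second expectation on the right of (4) is at most $(i-1)x^{i-1}(x^n-1)\Delta$.

Finally, $x^n-1=x^n(1-r_0^n)\le nr_1x^n$, and $(i-1)+n=M-1$. Thus
$$(i-1)x^{i-1}(x^n-1)\le\frac{r_1(M-1)^2}{4r_0^{M-1}}\le1.$$
The last step holds because $r_0^{M-1}\ge1-(M-1)r_1\ge r_1(M-1)^2/4$, by (2). Hence (4) is nonnegative. ∎

### B. Regenerative processes

Here we prove Theorem 3 and the nondecreasing case of Theorem 2. As in [3], we start by conditioning on the first group.

Fix any weight sequence. Let $\mathsf E^0$ denote expectation when a new group starts at position 1, and put $u(n)=\mathsf E^0W(I_n)$, with $u(0)=1$. The first lemma says that ending the first group early does not help.

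**Lemma 5.** *Let $Y$ take values in $\{0,\dots,n\}$, with $\mathsf P(Y\ge j)=\lambda_j\bar F(j)$ for $1\le j\le n$ and $\lambda_1\ge\dots\ge\lambda_n\ge0$. Then $\mathsf E[m_Yu(n-Y)]\le u(n)$.*

**Proof.** Put $g_n(t)=m_tu(n-t)$ for $0\le t\le n$, and $g_n(t)=m_n$ for $t>n$. Define
$$S_i(n)=\sum_{j=1}^i\bar F(j)\big(g_n(j)-g_n(j-1)\big).$$
Summation by parts, with $\lambda_{n+1}=0$, gives
$$\mathsf E[m_Yu(n-Y)]-u(n)=\sum_{i=1}^n(\lambda_i-\lambda_{i+1})S_i(n).$$
So it suffices to show that $S_i(n)\le0$.

We use formal power series. Put $e_j=m_jz^j$ and
$$U=\sum_{n\ge0}u(n)z^n,\qquad D_i=\sum_{j=1}^i\bar F(j)e_{j-1},\qquad H_i=\sum_{j=1}^i\bar F(j)e_j.$$
Write $D=D_\infty$ and $H=H_\infty$. Since $\sum_ng_n(t)z^n=\sum_{k<t}e_k+e_tU$, we have
$$\sum_nS_i(n)z^n=D_i+(H_i-D_i)U.$$
Conditioning on the first group gives $\mathsf E\,g_n(T)=u(n)=g_n(0)$. Thus $S_\infty(n)=0$ for all $n$, and $U=D/(D-H)$. Consequently,
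$$\sum_nS_i(n)z^n=\frac{H_iD-D_iH}{D-H}.$$
The denominator equals $1-\sum_{t\ge1}\mathsf P(T=t)e_t$, so its reciprocal has nonnegative coefficients. The numerator equals
$$\sum_{1\le j\le i<k}\bar F(j)\bar F(k)\,m_{j-1}m_{k-1}(s_j-s_k)\,z^{j+k-1},$$
which has nonpositive coefficients. ∎

We now consider a second line, marked by tildes, in either of two settings:

- **(S1)** The two lines have the same size distribution, and $h$ is nondecreasing.
- **(S2)** The hazard rates satisfy $h\le\tilde h$.

**Lemma 6.** *For every weight sequence, $\tilde{\mathsf E}^0W(B)\le u(|B|)$. Here $B$ is any finite set of positive integers in (S1), and $B=I_n$ in (S2). Moreover, $\tilde v\le v$ in both settings.*

**Proof.** We use induction on $\max B$, the empty set being trivial. Write $B=\{b_1<\dots<b_n\}$, and let $Y$ count its elements in the first group. By the induction hypothesis, applied after that group,
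$$\tilde{\mathsf E}^0W(B)\le\tilde{\mathsf E}^0[m_Yu(n-Y)].$$
In both settings $\tilde h(b_j)\ge h(j)$. Hence, for $1\le j<n$,
$$\mathsf P(Y\ge j+1)\le\mathsf P(\tilde T\ge b_j+1)\le(1-h(j))\,\mathsf P(Y\ge j).$$
Since $\bar F(j+1)=(1-h(j))\bar F(j)$, Lemma 5 applies, with $\lambda_j=0$ where $\bar F(j)=0$.

In (S1) we have $\tilde v=v$. In (S2), $\mathsf P(\tilde T\ge a)=\lambda_a\bar F(a)$ with $\lambda_a$ nonincreasing. The second age distribution thus has a nonincreasing density with respect to the first. It is therefore stochastically smaller, which says that $\tilde v\le v$. ∎

Lemma 6 concerns a line that starts with a new group. To pass to steady state, we deform the weights by capping their ratios. Differentiating with respect to the cap singles out a group that is always worth enlarging.

**Proof (Theorem 3, and Theorem 2 for nondecreasing $h$).** Let $A=\{a_1<\dots<a_M\}$ be arbitrary in (S1), and let $A=I_M$ in (S2). We must show that
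$$\tilde{\mathsf E}\,W(A)\le\mathsf E\,W(I_M). \tag{5}$$

For $s_1\le\theta\le s_M$, consider the weight sequence $m^\theta$ with ratios $\min(s_j,\theta)$. Let $W_\theta$ and $u_\theta$ be the corresponding quantities. At $\theta=s_1$, both $W_\theta(A)$ and $W_\theta(I_M)$ equal $s_1^M$. At $\theta=s_M$, they equal $W(A)$ and $W(I_M)$. Their expectations are continuous and piecewise polynomial in $\theta$, so it suffices to compare derivatives.

Fix $\theta$ with $s_c<\theta<s_{c+1}$, where $1\le c<M$. Then $m_j^\theta=m_j$ for $j\le c$, and $m^\theta_j=m_c\theta^{j-c}$ for $j\ge c$. Therefore
$$\theta\,\frac{d}{d\theta}W_\theta(A)=N_c(A)\,W_\theta(A).$$
It is thus enough to prove, for each $1\le i\le M-c$, that
$$\tilde{\mathsf E}\big[W_\theta(A)\mathbf 1\{a_i\sim a_{i+c}\}\big]\le\mathsf E\big[W_\theta(I_M)\mathbf 1\{i\sim i+c\}\big]. \tag{6}$$

Put $f(n)=u_\theta(n)/\theta^n$. Adding a position to a set multiplies $W_\theta$ by one ratio, which is at most $\theta$. Hence $f$ is positive and nonincreasing. We can therefore choose $\beta_{k'},\beta'_{l'}\ge0$ such that
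$$f(k-1)=\sum_{k'=k}^{i}\beta_{k'}\quad(1\le k\le i),\qquad f(M-l)=\sum_{l'=i+c}^{l}\beta'_{l'}\quad(i+c\le l\le M).$$

Condition on the endpoints of the group containing $a_i$. On the event $a_i\sim a_{i+c}$, this group meets $A$ in $\{a_k,\dots,a_l\}$, with $k\le i$ and $l\ge i+c$. The two sides of the group are independent lines, each starting with a new group when read outward. By Lemma 6, the conditional expectation of $W_\theta(A)$ is at most
$$u_\theta(k-1)\,m^\theta_{l-k+1}\,u_\theta(M-l)=m_c\theta^{M-c}f(k-1)f(M-l).$$
Expanding both factors $f$ and taking expectations, we find that the left side of (6) is at most
$$m_c\theta^{M-c}\sum_{k'=1}^{i}\ \sum_{l'=i+c}^{M}\beta_{k'}\beta'_{l'}\,\tilde v(a_{l'}-a_{k'}).$$
For $I_M$ in the first line, the same computation is an equality, with $v(l'-k')$ as the last factor. Since
$$\tilde v(a_{l'}-a_{k'})\le\tilde v(l'-k')\le v(l'-k'),$$
we obtain (6), and hence (5). ∎

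### C. The Markov chain of ages

**Proof (Theorem 2 for nonincreasing $h$).** Define $\kappa_j$ by $m_n=\sum_{j=1}^n\kappa_jm_{n-j}$ for $n\ge1$. These numbers are nonnegative, by an argument of Kaluza [13]. Indeed, $\kappa_1=m_1$, and expanding $m_{n+1}=s_{n+1}m_n$ gives
$$\kappa_{n+1}=\sum_{j=1}^n\kappa_jm_{n-j}(s_{n+1}-s_{n+1-j}).$$
Iterating the definition shows that $m_n$ is the sum of $\kappa_{j_1}\cdots\kappa_{j_l}$ over all ordered decompositions $n=j_1+\dots+j_l$. Applying this within each group yields
$$q(A)=\sum_{\mathcal V}\Big(\prod_{V\in\mathcal V}\kappa_{|V|}\Big)\,\mathsf P\big(a_{\min V}\sim a_{\max V}\text{ for all }V\in\mathcal V\big), \tag{7}$$
where $\mathcal V$ runs over the partitions of $\{1,\dots,M\}$ into intervals.

The ages form a Markov chain with stationary distribution $\nu_0=\bar F/\mu$. Its transition operator $\mathbf P$, and the part $\mathbf Q$ in which no new group starts, are
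$$\mathbf Qg(a)=(1-h(a))g(a+1),\qquad \mathbf Pg(a)=\mathbf Qg(a)+h(a)g(1).$$
The probability in (7) equals
$$\nu_0\,\mathbf K_1^{a_2-a_1}\cdots\mathbf K_{M-1}^{a_M-a_{M-1}}\mathbf 1, \tag{8}$$
where $\mathbf K_i=\mathbf Q$ if $i$ and $i+1$ share a part of $\mathcal V$, and $\mathbf K_i=\mathbf P$ otherwise.

Let $\mathcal C$ be the set of bounded, nonnegative, nondecreasing functions. Since $1-h$ is nondecreasing, $\mathbf Q$ preserves $\mathcal C$. So does $\mathbf P$, because $\mathbf Pg=g(1)+\mathbf Q(g-g(1))$.

Call a finite measure $\nu$ *good* if $\nu\mathbf Pg\le\nu g$ for all $g\in\mathcal C$. As $\mathbf P\mathbf 1=\mathbf 1$, it is enough to test functions with $g(1)=0$. The measure $\nu_0$ is good. If $\nu$ is good, then so is $\nu\mathbf P$, since $\mathbf P$ preserves $\mathcal C$. So is $\nu\mathbf Q$, since for $g\in\mathcal C$ with $g(1)=0$,
$$\nu\mathbf Q\mathbf Pg=\nu\mathbf Q(\mathbf Qg)\le\nu\mathbf P(\mathbf Qg)\le\nu\mathbf Qg.$$

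Each single factor in (8) therefore stands between a good measure $\nu$ and a function $g\in\mathcal C$. Since $\nu\mathbf Qg\le\nu\mathbf Pg\le\nu g$, deleting that factor cannot decrease (8). Reducing every exponent to 1 gives $q(A)\le q(I_M)$. ∎

### D. Nearly periodic processes

The examples for Theorem 4 have long groups of a fixed size, separated by stretches of single arrivals. A pool made of two suitably spaced runs tends to meet either two such stretches or none. This concentrates its risk.

**Proof (Theorem 4).** Fix $p\in(0,1)$, an integer $n\ge3$ and a real $b>1$. A group is entirely positive with probability $p$, and entirely negative otherwise. Its size is $n+1$ with probability $1/b$, and 1 otherwise. If $N(B)$ is the number of groups meeting $B$, then $q(B)=\mathsf E(1-p)^{N(B)}$.

Call the edge $t=(t,t+1)$ a *cut* if $t\not\sim t+1$. Runs of exactly $n$ non-cuts alternate with *bursts* of cuts. The burst lengths are independent copies of $L$, where $\mathsf P(L\ge j)=(1-1/b)^{j-1}$. A given edge is a cut with probability $b/(n+b)$. It ends a burst with probability $1/(n+b)$, and given this, that burst and the next have independent lengths distributed as $L$.

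Put
$$\varphi(k)=1-(1-p)^k,\qquad\rho=(1-p)(1-1/b),\qquad\gamma=\mathsf E\,\varphi(L)=\frac{pb}{1+p(b-1)}.$$
Then $\mathsf E\,\varphi(\min(L,y))=\gamma(1-\rho^y)$ and $\sum_{y\ge1}\rho^y\le b-1$.

For $1\le w\le w'$ with $w<n$, consider
$$A=\{1,\dots,w+1\}\cup\{n+2,\dots,n+w'+2\}.$$
Let $S$ count the cuts among edges $1,\dots,w$, and let $S'$ count those among edges $n+2,\dots,n+w'+1$. Then $N(A)\le2+S+S'$.

If a burst ends at edge $y\in\{1,\dots,w\}$, the next starts at edge $y+n+1$. Writing $L,L'$ for their lengths, we then have $S\ge\min(L,y)$ and $S'\ge\min(L',w+1-y)$. These $w$ events are disjoint, so
$$\mathsf E[\varphi(S)\varphi(S')]\ge\frac{\gamma^2}{n+b}\sum_{y=1}^w(1-\rho^y)(1-\rho^{w+1-y})\ge\frac{\gamma^2(w+2-2b)}{n+b}. \tag{9}$$

*(i)* Take $p=\min(r_1,1/100)$, $b=3/\sqrt p$, $n=M-2$, $w=\lfloor n/2\rfloor$ and $w'=n-w$. Then $|A|=M\ge11b$ and $\gamma^2\ge9p/1.3^2>5p$.

Let $S''$ count the cuts among edges $w+2,\dots,n+1$. It has the same distribution as $S'$, and $N(I_M)\ge1+S+S''$. The $n+1$ edges of $I_M$ meet at most one burst. So $S$ and $S''$ can both be positive only if edge $w+1$ is a cut. Given that it is, the extensions of its burst to the left and right are independent copies of $L-1$. Hence
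$$\mathsf E[\varphi(S)\varphi(S'')]\le\frac{\gamma^2b}{n+b}.$$
Now use $(1-p)^{j+k}=(1-\varphi(j))(1-\varphi(k))$ together with (9):
$$\frac{q(A)-q(I_M)}{1-p}\ge\mathsf E(1-p)^{S+S'}-p-\mathsf E(1-p)^{S+S''}\ge\gamma^2\,\frac{M/2-3b}{M+b}-p\ge\frac{25}{24}p-p>0.$$
This proves (i) for $r_1\le1/100$.

For larger $r_1$, replace the entirely negative type by one whose samples are negative with probability $r_0/(1-p)$. The prevalence rate becomes $r_1$, and both $q(A)$ and $q(I_M)$ are multiplied by $(r_0/(1-p))^M$.

*(ii)* Take $p=r_1$, $b=\sqrt n$ and $w=w'=\lfloor n/3\rfloor$. Define
$$\Gamma(B)=\mathsf E\,\varphi(N(B)-1),\qquad\text{so that}\qquad C(B)=p+\frac1{|B|}+(1-p)\Gamma(B).$$
As $n\to\infty$ we have $\gamma\to1$. Summing over the edge at which a burst ends gives, uniformly for $2\le M\le n$,
$$\Gamma(I_M)\ge\frac{\gamma(M-b)}{n+b}=\frac Mn-o(1). \tag{10}$$
If a window of edges contains a cut, then a burst ends in it or its last edge is a cut. So $\mathsf P(S>0)$ and $\mathsf P(S'>0)$ are at most $(w+b)/(n+b)$. The events used in (9) give $\mathsf P(S>0,S'>0)\ge w/(n+b)$. Therefore
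$$\Gamma(A)\le p+\mathsf P(S+S'>0)\le p+\frac{w+2b}{n+b}=p+\frac13+o(1). \tag{11}$$

Fix a large $n$, and put $\lambda=4/(n(1-p))<1$. Change the size distribution so that a group has size $\ell$ with probability $\mu(\lambda^{-1}-1)/\ell$, and the old distribution otherwise. As $\ell\to\infty$, each point probability tends to its old value, while the mean tends to $\mu/\lambda$.

For a set $B$ of diameter $d$, conditioning on where the group of $\min B$ ends gives
$$\mu\,\Gamma(B)=\sum_{y=1}^{d}\bar F(y)\,\mathsf E\big[\varphi(N(B)-1)\,\big|\,\text{that group ends at }\min B+y-1\big].$$
The right side is a polynomial in $\mathsf P(T=1),\dots,\mathsf P(T=d)$. So the new value of $\Gamma(B)$ tends to $\lambda$ times the old one. The new cost $C_\ell$ therefore satisfies
$$n\big(C_\ell(B)-p\big)\longrightarrow\frac n{|B|}+4\Gamma(B)\qquad(\ell\to\infty).$$

By (11) and $p\le1/4$, this limit is at most $23/6+o(1)$ for $B=A$. By (10), it is at least $n/M+4M/n-o(1)\ge4-o(1)$ for $B=I_M$ with $2\le M\le n$. For all $M>n$, the inclusion $I_n\subset I_M$ gives
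$$n\big(C_\ell(I_M)-p\big)\ge n\big(C_\ell(I_n)-p\big)-1,$$
and the right side tends to $4\Gamma(I_n)\ge4-o(1)$. Taking first $n$ and then $\ell$ large, we obtain $C_\ell(A)<\inf_{M\ge2}C_\ell(I_M)$ and $C_\ell(A)<p+4/n<1$. ∎

## III. Pooled Testing with an Arbitrary Pooling Strategy

A *pooling strategy* is a partition of positions $1,\dots,n$ into pools, chosen independently of the arrival process. A pool of size one is tested once.

In a *hierarchical strategy*, each pool of size at least two is further divided into smaller pools, and so on down to single samples. All divisions are fixed in advance, and a subpool is tested exactly when its parent tests positive. The *shape* of the strategy is the resulting forest of pool sizes.

**Corollary 7.** *Assume (A1)–(A3) in steady state, and fix a shape. Suppose that $h$ is monotone or that the largest pool size satisfies (2). Then a strategy in which every pool is an interval minimizes the expected number of tests among hierarchical strategies of that shape.*

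**Proof.** A pool containing a positive sample is always tested, because its ancestors contain that sample too. If pool $A$ has $d(A)$ children, the expected number of tests is therefore
$$\#\{\text{first-stage pools}\}+\sum_Ad(A)\,(1-q(A)).$$
Numbering the leaves in depth-first order makes every pool an interval. By Theorem 1 or Theorem 2, this minimizes all the terms at once. ∎

We now return to two stages and to the initial condition of [3]. Put $c_1=1$, and let $c_M=C(I_M)$ be the steady-state cost for $M\ge2$.

**Corollary 8.** *Assume (A1)–(A3) for a line starting with a new group, and suppose that the possible group sizes have greatest common divisor 1. Let $\bar M\le\infty$ be a limit on the pool size. Suppose that $h$ is monotone or that $\bar M$ satisfies (2). As $n\to\infty$, the least expected relative cost over all pooling strategies with this limit tends to $\inf_{M\le\bar M}c_M$. In particular, consecutive pools of a single size approach the optimum.*

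**Proof.** The age chain is irreducible, aperiodic and positive recurrent on the attainable ages. Its distribution therefore converges to $\nu_0$ in total variation. Given $\varepsilon>0$, we can thus choose $t_0$ so that every finite $A\subset(t_0,\infty)$ is entirely negative with probability within $\varepsilon$ of $q(A)$. Consecutive pools of size $M$ then have limiting cost $c_M$, which gives the upper bound.

For the lower bound, delete the first $t_0$ samples from any strategy. This does not increase the number of tests. By Theorem 1 or Theorem 2, each remaining pool $A$ uses at least $|A|(c_{|A|}-\varepsilon)$ tests in expectation. The total is at least $(n-t_0)(\inf_{M\le\bar M}c_M-\varepsilon)$. Divide by $n$, let $n\to\infty$, and then let $\varepsilon\to0$. ∎

## IV. Numerical Results

Table I compares the minimizer $M_D$ of (1) with the range of Theorem 1.

**Table I.** Pool sizes for which Theorem 1 guarantees that consecutive pooling is optimal.

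| $r_1$ | 1% | 2% | 3% | 4% | 5% | 10% |
|---|---|---|---|---|---|---|
| Dorfman's size $M_D$ | 11 | 8 | 6 | 6 | 5 | 4 |
| Largest $M$ satisfying (2) | 19 | 13 | 10 | 9 | 8 | 5 |

The inclusion seen in the table holds in general. Samuels [14] showed that (1) can be less than 1 exactly when $r_1<1-3^{-1/3}$, and that then $M_D\in\{j+1,j+2\}$ with $j=\lfloor r_1^{-1/2}\rfloor$. There are three cases.

- If $j\ge3$, the left side of (2) is at most $(j+1)(j+5)/j^2\le32/9$.
- If $M_D\le3$, then (2) follows from $r_1<1/3$.
- Otherwise $M_D=4$ and $j=2$, so $r_1\le1/4$. Comparing sizes 3 and 4 in (1) gives $r_1r_0^3\le1/12$. The function $y(1-y)^3$ increases on $[0,1/4]$ and exceeds $1/12$ at $y=1/6$. Hence $r_1<1/6$, and (2) holds.

Corollary 8 reduces the search over partitions to a search over $M$. The costs $c_2,\dots,c_M$ can be computed from the weights in $O(M^2)$ operations, using
$$u(n)=\bar F(n)m_n+\sum_{t=1}^{n-1}\mathsf P(T=t)\,m_tu(n-t),\qquad q(I_M)=v(M-1)m_M+\frac1\mu\sum_{t=1}^{M-1}\bar F(t)\,m_tu(M-t).$$

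## V. Conclusion

In the steady-state version of the model of [3], consecutive samples form a cheapest pool for all sizes up to about $2/\sqrt{r_1}$, whatever the group sizes and risks. They do so for every pool size when the hazard rate is monotone. For general group sizes, optimality can fail at a larger constant multiple of $1/\sqrt{r_1}$, and it can also fail after the pool size is optimized.

Two questions remain open.

1. *The best constant.* As $r_1\to0$, Theorems 1 and 4 place the first possible failure between $(2-o(1))/\sqrt{r_1}$ and $(33+o(1))/\sqrt{r_1}$. We have not determined the exact constant.
2. *Dilution.* When sensitivity depends on concentration, correlation can increase the number of tests [5]. An analogue of our results would need an objective that also counts missed infections.
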